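# Nonparametric Regression with Dropout: Shallow ReLU Networks Are Optimal on the Cube but Not on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the rate of convergence of shallow ReLU networks that minimize the dropout objective. The regression function lies in a Hölder ball of smoothness $\alpha<(d+3)/2$ or in the variation space of shallow networks. The covariates have a density bounded above and below on a convex body in $\mathbb R^d$, $d\ge2$. Weight decay is known to be minimax optimal in this setting, whatever the body. We show that the rate of dropout depends on its shape. On polytopes, dropout attains the minimax rate at arbitrarily large widths. On the ball it loses an explicit power of the sample size, even under oracle tuning. In general, dropout is optimal up to logarithms if and only if the convex hull of $m$ random points of the body has polylogarithmically many vertices on average. A leaky activation restores optimality on every convex body.

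## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$. The goal of nonparametric regression is to recover $h(x)=\mathbb E[Y|X=x]$. If $h$ has Hölder smoothness $\alpha$, the best possible rate for the squared error is $n^{-2\alpha/(d+2\alpha)}$ (Stone, 1982). Least squares over neural networks attains it, up to logarithms, when the number of parameters is kept well below $n$ (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

Wider networks need regularization. Consider shallow networks
$$
f_\theta=\sum_{j=1}^N a_j\sigma_{w_j},\qquad \sigma_w=\sigma\circ\ell_w,\qquad \ell_w(x)=(x^\intercal,1)w,\qquad \sigma(t)=\max\{t,0\}.
$$
By constraining the weights, Yang and Zhou (2024b) obtained the rate $n^{-2\alpha/(d+3+2\alpha)}$ at arbitrarily large widths. Yang and Zhou (2024a) improved this to the minimax rate by localization, and proved the same for weight decay. Their results hold for every covariate distribution on the unit ball $\mathbb B^d$.

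This paper answers the corresponding question for another standard regularizer, dropout (Srivastava et al., 2014). During training, each hidden neuron is deleted independently with probability $p$ and the others are rescaled. The objective is
$$
\mathcal J(\theta)=\mathbb E_b\,\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^N\frac{b_j}{1-p}\,a_j\sigma_{w_j}(X_i)\Big)^2,\qquad b_j\sim\mathrm{Bernoulli}(1-p). \tag{1}
$$
We call $\widehat f=f_{\widehat\theta}$ a *dropout estimator* if $\widehat\theta$ is a global minimizer of (1). No other penalty or constraint is imposed.

We prove matching upper and lower bounds for dropout estimators when the covariates are spread over an arbitrary convex body $\Omega$. The table gives the two extreme cases, under the best tuning and without logarithmic factors.

| Support $\Omega$ | Weight decay (minimax) | Dropout |
|---|---|---|
| any polytope | $n^{-\frac{2\alpha}{d+2\alpha}}$ | $n^{-\frac{2\alpha}{d+2\alpha}}$ |
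| ball, $\alpha\le\frac{d+3}{d-1}$ | $n^{-\frac{2\alpha}{d+2\alpha}}$ | $n^{-\frac{2\alpha}{d+2\alpha+3\alpha(d-1)/(d+3)}}$ |
| ball, $\alpha\ge\frac{d+3}{d-1}$ | $n^{-\frac{2\alpha}{d+2\alpha}}$ | $n^{-\frac{2\alpha}{d+3+2\alpha}}$ |

The last rate is the one that localization improved for weight decay. For dropout it cannot be improved.

The reason is geometric. Dropout charges a neuron according to its size on the data, so a neuron that is active only on a small cap of $\Omega$ is cheap. As a result, every cap receives about as many degrees of freedom as the center of $\Omega$. A polytope has about $\log^{d-1}(1/t)$ essentially different caps of volume $t$, while the ball has about $t^{-(d-1)/(d+1)}$. On the ball, the network therefore fits the noise in a boundary layer before it has resolved the signal in the interior.

Section 2 describes the dropout penalty and the geometric tools. Section 3 contains the main theorems. Section 4 discusses related works, and Section 5 proves the lemmas.

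## 2. The Dropout Penalty and the Shape of the Support

Throughout, $d\ge2$, $n$ is sufficiently large and $L:=\log n$. The law $\mu$ of $X$ is supported on a convex body $\Omega\subseteq\mathbb B^d$, on which its density lies between two positive constants. We write $\mu_n$ for the empirical measure, $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the norms of $L^2(\mu)$ and $L^2(\mu_n)$, and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. The empirical loss is $\mathcal L_n(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d,\alpha,\mu$ and on the numbers $B,p_0$ below.

Let $\mathcal H^\alpha$ be the unit ball of the Hölder space of smoothness $\alpha$ on $\mathbb B^d$. The variation norm $\gamma(f)$ is the least total variation of a measure $\nu$ on $\mathbb S^d$ such that $f=\int\sigma_w\,d\nu(w)$ on $\mathbb B^d$. We put $\mathcal F_\sigma(M)=\{f:\gamma(f)\le M\}$ and use three known facts.

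- **(F1)** If $h\in\mathcal H^\alpha$, $\alpha<(d+3)/2$ and $M\ge1$, then some $f\in\mathcal F_\sigma(M)$ has $\|f-h\|_\infty\lesssim M^{-2\alpha/(d+3-2\alpha)}$ (Yang and Zhou, 2024b, Theorem 2.1).
- **(F2)** For $0<\delta\le M$, the $\delta$-entropy of $\mathcal F_\sigma(M)$ in the supremum norm is $\lesssim(M/\delta)^{2d/(d+3)}\log(1+M/\delta)$ (Yang and Zhou, 2024a, Section 5.2).
- **(F3)** $\gamma(f)\lesssim\|f\|_{H^{(d+3)/2}(\mathbb R^d)}$ (Mao et al., 2024, Theorem 1).

Computing the variance in (1) gives
$$
\mathcal J(\theta)=\mathcal L_n(f_\theta)+\lambda N\sum_{j=1}^Na_j^2\|\sigma_{w_j}\|_n^2,\qquad \lambda:=\frac{p}{(1-p)N}. \tag{2}
$$
Define $\Gamma(\theta):=\sum_j|a_j|\,\|\sigma_{w_j}\|_n$. Let $\gamma_n(f)$ be the infimum of $\Gamma(\theta)$ over networks of any width that agree with $f$ at the sample points.

The vectors $(a\sigma_w(X_i))_{i\le n}$ form a finite union of polyhedral cones. Hence (2) has a minimizer, and the normalized vectors form a compact set. By Carathéodory's theorem, a finite value $\gamma_n(f)$ is attained with at most $n$ neurons, and
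$$
\gamma_n\Big(\int\sigma_w\,d\nu(w)\Big)\le\int\|\sigma_w\|_n\,d|\nu|(w),\qquad\text{so}\quad\gamma_n(f)\le\sqrt2\,\gamma(f). \tag{3}
$$

Fix $p_0\in(0,1)$. A pair $(N,p)$ with $0<p<1$ is *admissible* if $p\ge p_0$ or $N\ge2n$. This excludes only narrow networks with a small dropout rate, for which the width itself can act as the regularizer.

**Lemma 1.** *Let $(N,p)$ be admissible and $c_0=\max\{2,1/p_0\}$. Every dropout estimator satisfies*
$$
\mathcal L_n(\widehat f)+\lambda\Gamma(\widehat\theta)^2\le\mathcal L_n(f)+c_0\lambda\gamma_n(f)^2\qquad\text{for all }f. \tag{4}
$$

We turn to the geometry. Let $|\cdot|$ be Lebesgue measure, normalized so that $|\Omega|=1$. A *cap* is the intersection of $\Omega$ with a closed half-space. The *depth* $v(x)$ is the least volume of a cap containing $x$. For $0<t\le1$, put
$$
W(t):=|\{x\in\Omega:v(x)\le t\}|,\qquad V(t):=\sup_{t\le u\le1}W(u)/u .
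$$
The set $\{v\le t\}$ is called the wet part of $\Omega$. It follows from the definition that $1\le V(t)\le1/t$, that $V$ is non-increasing and that $tV(t)$ is non-decreasing. In particular, $V$ is continuous.

The following facts are due to Bárány and Larman (1988); see also Bárány (2007).

- **(G1)** For interior points $x$, the Macbeath region $K_x:=(\Omega-x)\cap(x-\Omega)$ satisfies $|K_x|\asymp v(x)$.
- **(G2)** There is $t_*>0$ such that for $t\le t_*$ there are caps $C_1,\dots,C_m$ and disjoint convex sets $C_k'\subseteq C_k$ with $\bigcup C_k'\subseteq\{v\le t\}\subseteq\bigcup C_k$ and $|C_k'|\asymp|C_k|\asymp t$. Hence $m\asymp W(t)/t$.
- **(G3)** The convex hull of $m$ uniform points in $\Omega$ has $\asymp mW(1/m)$ vertices on average. For a polytope, $W(t)\asymp t\log^{d-1}(2/t)$. If $\partial\Omega$ is $C^2$ with positive curvature, then $W(t)\asymp t^{2/(d+1)}$.

We need a covering of all deep points. Dilations of an ellipsoid are taken about its center.

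**Lemma 2.**

1. *For $0<t\le1/2$, the set $\{v>t\}$ is covered by $O(V(t)\log(2/t))$ ellipsoids $Q_k=x_k+A_k\mathbb B^d$ with $|Q_k|\gtrsim t$. The ellipsoids $4Q_k$ lie in $\Omega$ and have bounded overlap.*
2. *For $t,\vartheta\in(0,1]$, we have $W(\vartheta t)\lesssim\vartheta^{1/d}W(t)$.*

Let $\mathcal E$ be the event that
$$
\mu_n(S)\le2\mu(S)+CL/n\quad\text{and}\quad\mu(S)\le2\mu_n(S)+CL/n
$$
for every intersection $S$ of an ellipsoid with at most two half-spaces. These sets form a VC class, so $\mathbb P(\mathcal E)\ge1-1/n$ for a suitable $C$ (Boucheron et al., 2005, Theorem 5.1). Fix also a ball $\Omega_0$ with $2\Omega_0\subseteq\Omega$.

The next estimate underlies both the upper and the lower bound. It controls the total nonlinearity of a neuron over all cells by the price that dropout charges for it.

**Lemma 3.** *There is $C_1\ge1$ such that the following hold on $\mathcal E$ for all $w$.*

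1. *Let $C_1L/n\le t\le1/2$ and $L/(nt)\le\delta\le1$. For the covering of Lemma 2, put $\omega_k=\|A_k^\intercal\nabla\ell_w\|_2$ and $S_k=\{x\in Q_k:|\ell_w(x)|\le\delta\omega_k\}$. Then*
$$
\sum_k(\delta\omega_k)^2\,(\mu+\mu_n)(S_k)\lesssim\delta^3\|\sigma_w\|_n^2 .
$$
2. *If $\sigma_w$ does not vanish identically on $\Omega_0$, then $\|\sigma_w\|_n\gtrsim\|w\|_2$.*

## 3. Nonparametric Regression

Let $\mathcal H$ be either $\mathcal H^\alpha$ with $0<\alpha<(d+3)/2$, or $\mathcal F_\sigma(1)$. In the second case we set $\alpha:=(d+3)/2$. Fix $B\ge2$, and let $\mathcal P$ be the set of distributions with $X\sim\mu$, $|Y|\le B$ and $h\in\mathcal H$. We write $\eta_i=Y_i-h(X_i)$, and $\mathcal T_B$ for truncation to $[-B,B]$. The minimax rate is $n^{-2\alpha/(d+2\alpha)}$ up to logarithms, for every $\Omega$ (Stone, 1982; Parhi and Nowak, 2023; Yang and Zhou, 2024a,b).

Put $\beta:=2\alpha/(d+3+2\alpha)\le1/2$ and $\tau_s:=(ns^{3/d})^{-1/2}$. The rate of dropout will be
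$$
r_n:=\min\Big\{n^{-\beta},\ \min_{1\le s\le n}\Big[\tau_s^{2\beta}+\frac sn\,V\Big(\frac sn\Big)\Big]\Big\}. \tag{5}
$$
Here $s$ is the number of degrees of freedom per cap, and the two terms in brackets are the squared bias and the variance.

### 3.1 Upper Bound

**Theorem 4.** *Let $(N,p)$ be admissible and $1\le s\le n$. For each distribution in $\mathcal P$, with probability at least $1-C/n$, every dropout estimator satisfies*
$$
\|\mathcal T_B\widehat f-h\|_\mu^2\lesssim\lambda^{\frac{2\alpha}{d+3}}+\min\Big\{\frac{NL}{n},\ \ L^2\,\frac sn\,V\Big(\frac sn\Big)+\frac{L\tau_s^2}{\lambda}\Big\}. \tag{6}
$$
*In particular, for each fixed $p\in(0,1)$ there is a width $N_n$ for which the error is $O(r_nL^2)$.*

The proof compresses $\widehat f$ to a piecewise affine function plus a few sampled neurons. The error of this compression is paid for by the dropout penalty.

**Proof.** We may assume $\lambda\le1$. Write $\Gamma=\Gamma(\widehat\theta)$ and $\mathcal R_n(f)=\mathcal L_n(f)-\mathcal L_n(h)$.

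**Step 1.** There is a deterministic $f^*$ with $\|f^*-h\|_\infty^2+\lambda\gamma(f^*)^2\lesssim\lambda^{2\alpha/(d+3)}$. For $\mathcal F_\sigma(1)$, take $f^*=h$. For $\mathcal H^\alpha$, use (F1) with $M=\lambda^{-(d+3-2\alpha)/(2d+6)}$. By Hoeffding's inequality, $\mathcal R_n(f^*)\le2\|f^*-h\|_\infty^2+CL/n$ with probability at least $1-1/n$. Then (3) and (4) give
$$
\mathcal R_n(\widehat f)+\lambda\Gamma^2\le C\big(\lambda^{2\alpha/(d+3)}+L/n\big). \tag{7}
$$

**Step 2.** Fix a set $U\subseteq\Omega$, a finite-dimensional function space $E$ and an integer $J\ge1$. Let $\mathcal G$ consist of the sums of an element of $E$ and a network of width $J$. For $g\in\mathcal G$, let $\bar g$ equal $\mathcal T_Bg$ on $U$ and $h$ elsewhere.

On any $n$ points, a neuron has at most $(n+1)^{d+1}$ activation patterns. So the restriction of $\mathcal G$ to these points lies in a union of $(n+1)^{(d+1)J}$ linear spaces of dimension at most $\dim E+(d+1)J$. By Györfi et al. (2002, Theorems 9.4 and 9.5), the empirical $L^1$ entropy of $\{\bar g\}$ at scale $1/n$ is $O((\dim E+J)L)$. Their Theorem 11.4 then shows that, with probability at least $1-1/n$,
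$$
\|\bar g-h\|_\mu^2\le2\mathcal R_n(\bar g)+C(\dim E+J)L/n\qquad\text{for all }g\in\mathcal G. \tag{8}
$$
Truncation does not increase $\mathcal L_n$. So the choice $U=\Omega$, $E=\{0\}$, $J=N$, together with (7), proves the first bound in (6).

**Step 3.** Let $t=C_1sL/n$, $\delta=s^{-1/d}$ and $U=\{v>t\}$. If $t>1/2$, the second bound is trivial. Otherwise use Lemma 2 to partition $U$ into $O(sV(s/n)L)$ pieces. Each piece lies in some $Q_k$ and has diameter at most $\delta$ in the norm $\|A_k^{-1}\cdot\|_2$. Let $E$ be the space of functions that are affine on each piece.

For a neuron $\sigma_w$, let $e_w\in E$ equal $\ell_w$ on the pieces where $\ell_w\ge0$ throughout, and zero on the others. On $U$, the difference $\sigma_w-e_w$ vanishes except on pieces where $\ell_w$ changes sign. Such a piece lies in the corresponding $S_k$, and the difference there is at most $\delta\omega_k$. Thus, on $\mathcal E$, Lemma 3 gives
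$$
\int_U(\sigma_w-e_w)^2\,d(\mu+\mu_n)\lesssim\delta^3\|\sigma_w\|_n^2. \tag{9}
$$

Write $\widehat f=\sum_ja_j\sigma_{w_j}$. Draw $J$ independent indices $j_l$ with probabilities $|a_j|\|\sigma_{w_j}\|_n/\Gamma$, and put
$$
g=\sum_ja_je_{w_j}+\frac\Gamma J\sum_{l=1}^J\operatorname{sgn}(a_{j_l})\frac{\sigma_{w_{j_l}}-e_{w_{j_l}}}{\|\sigma_{w_{j_l}}\|_n}\in\mathcal G .
$$
The second sum is omitted if $\Gamma=0$. By (9), neurons with $\|\sigma_w\|_n=0$ have zero remainder. So $g$ is unbiased for $\widehat f$ at $(\mu+\mu_n)$-almost every point of $U$. Taking $J=\lceil C\delta^3/\lambda\rceil$ gives
$$
\Sigma:=\mathbb E_g\int_U(g-\widehat f)^2\,d(\mu+\mu_n)\le\lambda\Gamma^2/2 .
$$
Unbiasedness yields $\mathbb E_g\mathcal R_n(\bar g)\le\mathcal R_n(\widehat f)+\Sigma+4B^2\mu_n(U^c)$. Together with (8),
$$
\begin{aligned}
\|\mathcal T_B\widehat f-h\|_\mu^2&\le4B^2\mu(U^c)+2\Sigma+2\mathbb E_g\|\bar g-h\|_\mu^2\\
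&\le4\big(\mathcal R_n(\widehat f)+\lambda\Gamma^2\big)+C(\mu+\mu_n)(U^c)+C(\dim E+J)L/n .
\end{aligned}
$$
By Bernstein's inequality, $(\mu+\mu_n)(U^c)\lesssim W(t)+L/n\lesssim L\frac snV(\frac sn)$ with probability at least $1-1/n$. Since $\delta^3/n=\tau_s^2$, inequality (7) completes the proof of (6).

Finally, for fixed $p$ we take $p_0=p$, and then $\lambda\asymp1/N$. Choosing $\lambda\asymp n^{-(1-\beta)}$ in the first bound, or $\lambda\asymp\tau_s^{2(1-\beta)}$ in the second, gives the two terms of (5). ∎

### 3.2 Lower Bound and Exact Rates

The next theorem shows that Theorem 4 is sharp for every convex body. One distribution is hard for all tunings simultaneously, so the conclusion also covers cross-validation and any other choice among admissible pairs.

**Theorem 5.** *For every large $n$ there is a distribution in $\mathcal P$ with the following property. With probability at least $1-C/L$, for all admissible $(N,p)$, every dropout estimator satisfies*
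$$
\|\mathcal T_B\widehat f-h\|_\mu^2\gtrsim r_nL^{-C}.
$$

**Corollary 6.** *Up to powers of $\log n$, the best worst-case rate of dropout over $\mathcal P$ is $r_n$. Moreover:*

1. *If $\Omega$ is a polytope, every admissible pair with $\lambda\asymp n^{-(d+3)/(d+2\alpha)}$ has error $O(n^{-2\alpha/(d+2\alpha)}L^{d+1})$.*
2. *If $\partial\Omega$ is $C^2$ with positive curvature, then*
$$
r_n\asymp n^{-\frac{2\alpha}{d+2\alpha+\Delta}},\qquad\Delta=3\min\Big\{1,\frac{\alpha(d-1)}{d+3}\Big\}.
$$
3. *Dropout is minimax optimal up to a power of $\log n$ if and only if the expected number of vertices of the convex hull of $m$ uniform points in $\Omega$ is bounded by a power of $\log m$.*

**Proof.** For (1), use (G3) and $s=n^{d/(d+2\alpha)}$ in (6).

For (2), the bracket in (5) is of order $(ns^{3/d})^{-\beta}+(s/n)^{2/(d+1)}$. Its two terms balance at some $s\ge1$ exactly when $\beta\le2/(d+1)$, that is, when $\alpha\le(d+3)/(d-1)$. Their common value is the stated one. Otherwise $r_n\asymp n^{-\beta}$.

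For (3), by (G3) the condition says that $V(t)$ is at most a power of $\log(2/t)$. It is sufficient, as in (1). Conversely, suppose that $r_n\le L^Cn^{-2\alpha/(d+2\alpha)}$. Then the minimum in (5) is attained by the bracket, at some $s$ within a power of $L$ of $n^{d/(d+2\alpha)}$. Hence $V(s/n)$ is at most a power of $L$. By monotonicity, so is $V(n^{-\alpha/(d+2\alpha)})$. ∎

For example, Lipschitz functions in the plane are learned at the rate $n^{-1/2}$ on a square and $n^{-10/23}$ on a disc. For $\mathcal F_\sigma(1)$ and $d=3$, the rates are $n^{-2/3}$ on a cube and $n^{-1/2}$ on a ball. With the usual value $p=1/2$, part (1) prescribes $N\asymp n^{(d+3)/(d+2\alpha)}$, which exceeds $n$ when $\alpha<3/2$. Any larger width works if $p$ is increased accordingly.

We now construct the distribution in Theorem 5. For $t_0\ge0$, let
$$
D(s):=\frac sn\,V\Big(\max\Big\{t_0,\frac sn\Big\}\Big),\qquad1\le s\le n .
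$$
This function is non-decreasing, and $D(2s)\le2D(s)$. Put $\bar s=L^{50d}$. We choose $t_0$ and $s_0\in[\bar s,n]$ so that
$$
D(s_0)=L^{-3}\tau_{s_0}^{2\beta}, \tag{10}
$$
in the following way.

- If $\frac{\bar s}nV(\frac{\bar s}n)\le L^{-3}\tau_{\bar s}^{2\beta}$, take $t_0=0$ and find $s_0$ by continuity. Then $r_n\le2\tau_{s_0}^{2\beta}$.
- Otherwise take $s_0=\bar s$ and find $t_0\in(\bar s/n,1)$ by continuity, using $V(1)=1$ and $\beta\le1/2$. Then $t_0\le1/V(t_0)\to0$, and $r_n\le n^{-\beta}\le L^{75}\tau_{s_0}^{2\beta}$.

Define
$$
\epsilon:=L^{-40d-11}D(s_0)=L^{-40d-14}\tau_{s_0}^{2\beta},\qquad M_0:=\epsilon^{1-1/(2\beta)}.
$$
In both cases $\epsilon\gtrsim r_nL^{-C}$ and $n^{-2}\le\epsilon\le n^{-\beta}$. Also $M_0=\epsilon L^{(40d+14)/(2\beta)}/\tau_{s_0}$ and $2\beta\le1$, so
$$
D(s_0)/\tau_{s_0}\le L^{-3}M_0,\qquad M_0\le1/\tau_n. \tag{11}
$$

The regression function is supplied by the following lemma.

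**Lemma 7.** *There are $c_1\in(0,1]$ and $h\in\mathcal H$, with $\|h\|_\infty^2\le\epsilon$ and $\gamma(h)\lesssim M_0$, such that on $\mathcal E$ every network with $\Gamma(\theta)\le L^{-3}M_0$ has $\|\mathcal T_2f_\theta-h\|_\mu^2\ge c_1\epsilon$.*

Let $Y=h(X)+\eta$, where $\eta$ is an independent random sign if $v(X)>t_0$ and is zero otherwise. This distribution belongs to $\mathcal P$. The next three lemmas refer to it. The first says that noise near the boundary is cheap to fit. The second says that a network of moderate norm cannot fit this noise without being large in $L^2(\mu)$. The third handles very small $\lambda$.

**Lemma 8.** *Let $\bar s\le s\le n$. With probability $1-O(L^{-2})$ there is a function $g_s$ with*
$$
\langle\eta,g_s\rangle_n\gtrsim D(s),\qquad\|g_s\|_n^2\le L^2D(s),\qquad\gamma_n(g_s)\le L^2D(s)/\tau_s .
$$

**Lemma 9.** *Let $\bar s\le s\le n$. With probability $1-O(L^{-2})$, every network of any width satisfies*
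$$
\mathcal L_n(0)-\mathcal L_n(f_\theta)\le2\epsilon+L^{-10}\big(D(s)+\tau_s\Gamma(\theta)\big)+L^{40d}\|\mathcal T_2f_\theta\|_\mu^2 .
$$

**Lemma 10.** *With probability $1-O(1/L)$ there is a function $g$ with $\mathcal L_n(g)=0$ and $\gamma_n(g)\lesssim L/\tau_n$.*

**Proof of Theorem 5.** Let $\mathcal S=\{s_0,2s_0,4s_0,\dots\}\cap[1,n]$. With probability $1-O(1/L)$, the event $\mathcal E$ holds together with the conclusions of Lemmas 8–10 for all $s\in\mathcal S$. We work on this event.

Since $|\mathcal T_B\widehat f-h|\ge|\mathcal T_2\widehat f-h|$, it suffices to derive a contradiction from
$$
\|\mathcal T_2\widehat f-h\|_\mu^2<c_1\epsilon .
$$
Write $\Gamma=\Gamma(\widehat\theta)$ and
$$
G=\mathcal L_n(0)-\mathcal L_n(\widehat f),\qquad q_s=\tau_s\Gamma/D(s),\qquad\lambda_s=\tau_s^2/D(s).
$$

**Step 1.** Our assumption gives $\|\mathcal T_2\widehat f\|_\mu^2\le4\epsilon$. By Lemma 9 and the choice of $\epsilon$,
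$$
G/D(s)\le L^{-10}(2+q_s),\qquad s\in\mathcal S. \tag{12}
$$

**Step 2.** Taking $f=0$ in (4) gives $G\ge\lambda\Gamma^2$. If $\lambda\le\lambda_s$, take instead $f=L^{-5}g_s$. Then, for some $c>0$,
$$
\begin{aligned}
\mathcal L_n(f)-\mathcal L_n(0)+c_0\lambda\gamma_n(f)^2&\le\epsilon+2\|f\|_n^2-2\langle\eta,f\rangle_n+c_0L^{-6}D(s)\\
&\le-cL^{-5}D(s).
\end{aligned}
$$
Hence
$$
G/D(s)\ge(\lambda/\lambda_s)\,q_s^2+L^{-6}\qquad\text{whenever }\lambda\le\lambda_s. \tag{13}
$$

**Step 3.** The numbers $\lambda_s$ decrease, and $\lambda_{2s}\ge\lambda_s/16$. Let $s_*=\max\mathcal S>n/2$. There are three cases.

If $\lambda>\lambda_{s_0}$, then $G\ge\lambda\Gamma^2$ and (12) give $q_{s_0}^2\le L^{-10}(2+q_{s_0})$. So $q_{s_0}\le1$, and $\Gamma\le L^{-3}M_0$ by (11). This contradicts Lemma 7.

If $\lambda_s/16\le\lambda\le\lambda_s$ for some $s\in\mathcal S$, then (12) and (13) give $q_s^2/16+L^{-6}\le L^{-10}(2+q_s)$. This is impossible for large $n$.

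If $\lambda<\lambda_{s_*}$, apply (4) to the interpolant of Lemma 10. This gives $\Gamma\lesssim L/\tau_n$. Since $D(s_*)\ge1/2$, we get $q_{s_*}\lesssim L$. Now (12) and (13) give $L^{-6}\lesssim L^{-9}$, which is again impossible. ∎

### 3.3 Leaky Activations

The loss on curved bodies comes from neurons that vanish on most of the data. It disappears if the activation has no flat part.

**Proposition 11.** *Replace $\sigma$ in (1) by $\widetilde\sigma(t)=\max\{t,\kappa t\}$, where $\kappa\in(0,1)$ is fixed. On every convex body, every admissible pair with $\lambda\asymp n^{-(d+3)/(d+2\alpha)}$ has error $O(n^{-2\alpha/(d+2\alpha)}L)$ with probability at least $1-C/n$.*

**Proof.** Lemma 1 holds for $\widetilde\sigma$ with the same proof. Since $\sigma(t)=(\widetilde\sigma(t)+\kappa\widetilde\sigma(-t))/(1-\kappa^2)$, so does (7). By Lemma 3(2), on $\mathcal E$,
$$
\|\widetilde\sigma_w\|_n\ge\kappa\max\{\|\sigma_w\|_n,\|\sigma_{-w}\|_n\}\gtrsim\|w\|_2 .
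$$
In Step 3 of the proof of Theorem 4, take $U=\Omega$ and $s=n^{d/(d+2\alpha)}$, and use $O(s)$ pieces of Euclidean diameter at most $\delta=s^{-1/d}$. The pieces on which $\ell_w$ changes sign lie in a slab of $(\mu+\mu_n)$-measure $O(\delta)$. Since $\widetilde\sigma_w=\kappa\ell_w+(1-\kappa)\sigma_w$, the analogue of (9) follows. The rest of the proof is unchanged, with $\dim E+J\lesssim s$. ∎

## 4. Discussions and Related Works

*Dropout as a penalty.* Identities of the form (2) go back to Wager et al. (2013) and Srivastava et al. (2014). For linear networks, Cavazza et al. (2018) and Mianjy et al. (2018) showed that dropout leads to a squared nuclear norm whose strength depends on the width. Lemma 1 is a version of this observation for ReLU networks.

The closest statistical work that we know is Arora et al. (2021). They bound the Rademacher complexity of shallow networks under dropout and obtain generalization bounds of order $n^{-1/2}$. Their distributional assumption is that the ReLU retains a fixed fraction of the second moment of each linear function. It rules out the small caps that drive our results. We are not aware of earlier minimax rates, or matching lower bounds, for networks regularized by dropout alone. Other recent work concerns linear models (Clara et al., 2024), training dynamics (Chizat et al., 2025) and approximation (Yao, 2026).

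*Boundary effects.* DeVore et al. (2025) introduced variation spaces in which neurons near the boundary receive smaller weights. Liang et al. (2025a) found that a data-dependent weighted norm arising from flat minima suffers from neurons supported on small caps. Liang et al. (2025b) related this effect to half-space depth. Their norm differs from $\gamma_n$, and our lower bound is for one estimator over a fixed classical function class. A contrast between polytopes and smooth domains also occurs in convex regression (Han and Wellner, 2016). There the minimax rate itself changes with the domain, whereas here only the performance of the estimator does.

*Proof techniques.* Piecewise approximation followed by random sampling is the method of Makovoz (1996) and Siegel and Xu (2024). The latter also use ridge functions with vanishing moments, as we do in Lemma 8. Lemma 2 follows the standard packing argument for Macbeath regions. Lemma 9 is in the spirit of the inconsistency proofs for kernel interpolation by Rakhlin and Zhai (2019) and Buchholz (2022).

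*Limitations.* The results concern global minimizers of (1), and do not show that a gradient method finds them. The logarithmic factors have not been optimized. In Theorem 5, the noise is independent of $X$ whenever $t_0=0$. On the ball this covers all $\alpha<(d+3)/(d-1)$. In the remaining cases the noise is switched off in a boundary layer of vanishing volume. This is allowed in $\mathcal P$, but we have not proved the lower bound there for noise of constant variance.

## 5. Proofs

### 5.1 Proof of Lemma 1

By (2) and the Cauchy–Schwarz inequality, the left side of (4) is at most $\mathcal J(\widehat\theta)$. It remains to find a network of width $N$ whose objective is at most the right side.

Let $\bar\gamma=\gamma_n(f)\in(0,\infty)$, the other cases being trivial. At the sample points, write $f=\sum_{j\le n}c_j\phi_j$. Here the $\phi_j$ are signed neurons with $\|\phi_j\|_n=1$, and $c_j\ge0$ with $\sum_jc_j=\bar\gamma$.

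If $N\ge2n$, split each nonzero term into $\lceil Nc_j/(2\bar\gamma)\rceil$ equal neurons. This uses at most $N/2+n\le N$ neurons, and the penalty in (2) is at most $2\lambda\bar\gamma^2$.

If $p\ge p_0$, draw $N$ independent neurons $(\bar\gamma/N)\phi_j$ with probabilities $c_j/\bar\gamma$. The expected objective is at most $\mathcal L_n(f)+\bar\gamma^2/N+\lambda\bar\gamma^2$, and $1/N+\lambda=\lambda/p$. ∎

### 5.2 Proof of Lemma 2

(1) We first note that
$$
y\in x+\tfrac12K_x\quad\Longrightarrow\quad\tfrac12K_x\subseteq K_y\subseteq\tfrac32K_x. \tag{14}
$$
The first inclusion follows from $y\pm\frac12K_x\subseteq x+K_x\subseteq\Omega$. For the second, write $y=x+u/2$ with $u\in K_x$. If $z\in K_y$, then $x\pm\frac23z=\frac23(y\pm z)+\frac13(x-u)\in\Omega$.

Let $\rho=1/(32\sqrt d)$. Choose a maximal family of points $x_k\in\{v>t\}$ such that the sets $x_k+\rho K_{x_k}$ are disjoint. By John's theorem, there are centered ellipsoids $E_k\subseteq K_{x_k}\subseteq\sqrt d\,E_k$. Put $Q_k=x_k+\frac18E_k$. Then $4Q_k\subseteq x_k+\frac12K_{x_k}\subseteq\Omega$, and $|Q_k|\gtrsim t$ by (G1).

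If $v(x)>t$, then $x+\rho K_x$ meets some $x_k+\rho K_{x_k}$. By (14), $K_x\subseteq3K_{x_k}$, so $x\in x_k+4\rho K_{x_k}\subseteq Q_k$. This proves the covering property.

If $y\in4Q_k$, then (14) shows that $x_k+\rho K_{x_k}$ lies in $y+2K_y$ and has volume $\gtrsim|K_y|$. These sets are disjoint, so the overlap is bounded.

Finally, $v\asymp|K_{x_k}|\gtrsim t$ on $x_k+\rho K_{x_k}$. So the number of ellipsoids is $\lesssim\int_{\{v\ge ct\}}dx/v(x)$. Each of the $O(\log(2/t))$ dyadic ranges of $v$ contributes $O(V(ct))=O(V(t))$ to this integral.

(2) Let $t\le t_*$ and apply (G2). By John's theorem, $C_k$ contains an ellipsoid of volume $\gtrsim t$; call its center $z_k$. For $0<\rho<1$, each $x\in z_k+(1-\rho)(C_k-z_k)$ is the center of a $\rho$-scaled copy of this ellipsoid inside $C_k$. Hence $v(x)\gtrsim\rho^dt$.

Take $\rho=C\vartheta^{1/d}$; if this is at least one, the claim is trivial. The above points then have $v(x)>\vartheta t$, so
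$$
W(\vartheta t)\le\sum_kd\rho\,|C_k|\lesssim\vartheta^{1/d}W(t).
$$
The case $t>t_*$ follows from the case $t=t_*$ by changing the constant. ∎

### 5.3 Proof of Lemma 3

(1) Only indices with $\omega_k>0$ and $S_k\ne\emptyset$ matter. For these, on $\mathcal E$,
$$
(\mu+\mu_n)(S_k)\lesssim\delta|Q_k|+L/n\lesssim\delta|Q_k|.
$$
Moreover, $\ell_w(x_k)\ge-2\omega_k$. So $\sigma_w\ge\omega_k$ on the set $\{x\in4Q_k:\ell_w(x)-\ell_w(x_k)\ge3\omega_k\}$. This set is a fixed fraction of $4Q_k$, and its empirical measure is $\gtrsim|Q_k|$ if $C_1$ is large. Therefore $\omega_k^2|Q_k|\lesssim\int_{4Q_k}\sigma_w^2\,d\mu_n$. Summing over $k$ and using the bounded overlap proves the claim.

(2) Let $\rho$ be the radius of $\Omega_0$, and let $\ell_w(x_0)>0$ with $x_0\in\Omega_0$. The ball $x_0+\rho\mathbb B^d$ lies in $\Omega$. On a portion of it of fixed volume, cut off by a half-space,
$$
\ell_w\ge\ell_w(x_0)+\rho\|\nabla\ell_w\|_2/2\gtrsim\|w\|_2 .
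$$
On $\mathcal E$, this portion has empirical measure $\gtrsim1$. ∎

### 5.4 Proof of Lemma 7

Place $k\asymp\epsilon^{-d/(2\alpha)}$ disjoint translates of a smooth bump in $\Omega_0$, with radius $\epsilon^{1/(2\alpha)}$ and height $c\sqrt\epsilon$. Consider all their signed sums. Interpolating between Sobolev norms of integer order and using (F3), each sum has
$$
\gamma(h)\lesssim c\,\epsilon^{1/2-(d+3)/(4\alpha)}=cM_0 .
$$
For small $c$, these sums lie in $\mathcal H$; note that $M_0=1$ when $\mathcal H=\mathcal F_\sigma(1)$. By the Varshamov–Gilbert bound, $2^{k/8}$ of them are $c'\sqrt\epsilon$-separated in $L^2(\mu|_{\Omega_0})$.

Let $M=L^{-2}M_0$. Since $(M_0/\sqrt\epsilon)^{2d/(d+3)}\asymp k$, fact (F2) bounds the entropy of $\mathcal T_2\mathcal F_\sigma(M)$ at scale $c'\sqrt\epsilon/8$ by $O(kL^{1-4d/(d+3)})=o(k)$. Hence one of the separated sums, which we call $h$, has distance at least $c'\sqrt\epsilon/4$ from $\mathcal T_2\mathcal F_\sigma(M)$ in $L^2(\mu|_{\Omega_0})$.

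By Lemma 3(2), on $\mathcal E$ every network $f_\theta$ agrees on $\Omega_0$ with an element of $\mathcal F_\sigma(C\Gamma(\theta))$. Since $CL^{-3}M_0\le M$, the lemma follows. ∎

### 5.5 Proof of Lemma 8

*Choice of caps.* Write $D=D(s)$. Pick $t_1\ge\max\{t_0,s/n\}$ with $W(t_1)/t_1\ge nD/(2s)$. Apply (G2) at the level $t=\min\{Kt_1,t_*\}$, where $K$ is a large constant. Then $sm/n\asymp D$ and $nt\gtrsim s$.

Choose ellipsoids $P_k$ with $2P_k\subseteq C_k'$ and $|P_k|\asymp t$. They are disjoint. On $P_k$ we have $v\ge|P_k|/2$, which exceeds $t_0$ because $K$ is large and $t_0\to0$. So the noise is present on every $P_k$.

Let $y_k$ be an affine map taking $P_k$ onto $\mathbb B^d$. In the coordinates $y=y_k(x)$, we have $C_k=\Omega\cap\{e_k\cdot y\ge-b_k\}$ with $\|e_k\|_2=1$ and $b_k\ge2$. This cap is convex, contains the unit ball and has bounded volume. So it lies in a ball $\{\|y\|_2\le\Lambda\}$, where $\Lambda\ge1$ is a constant.

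If $\|\xi-e_k\|_2\le1/(4\Lambda)$, then $\Omega\cap\{\xi\cdot y\ge-3/2\}\subseteq C_k$. Otherwise this convex set, which contains the origin, would contain a point $y\in C_k$ with $e_k\cdot y=-b_k$. At that point $\xi\cdot y\le-7/4$, a contradiction. Consequently, for such $\xi$,
$$
\|\sigma(\xi\cdot y_k-b)\|_n\lesssim\sqrt{\mu_n(C_k)},\qquad|b|\le3/2. \tag{15}
$$

*Construction.* Fix a smooth function $\psi$ supported in $[-\frac14,\frac14]$, with $\psi(0)=1$ and vanishing moments up to order $d$. Let $\varphi_k$ be the translate by $e_k$ of a fixed smooth probability density supported in the ball of radius $1/(4\Lambda)$. Define
$$
\Psi_k(z)=\int\psi(\xi\cdot z)\varphi_k(\xi)\,d\xi .
$$
Then $\Psi_k(0)=1$. Also $\Psi_k(z)=\int\psi(\|z\|_2r)\pi(r)\,dr$, where $\pi$ is a one-dimensional marginal of $\varphi_k$. Subtracting the Taylor polynomial of $\pi$ at zero gives $|\Psi_k(z)|\lesssim(1+\|z\|_2)^{-d-2}$. In particular, $\int\Psi_k^2\lesssim1$. With $R=s^{1/d}$, set
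$$
g_s(x)=\frac s{nt}\sum_k\sum_{i:X_i\in P_k}\eta_i\,\Psi_k\big(R(y_k(x)-y_k(X_i))\big).
$$

*Size and correlation.* Write $g_s(X_j)=\sum_iG_{ji}\eta_i$. Separating the terms $j=i$ and $j\ne i$, we get
$$
\mathbb E\|g_s\|_n^2=\frac1n\,\mathbb E\sum_{i,j}G_{ji}^2\lesssim\Big(\frac s{nt}\Big)^2mt\Big(1+\frac{nt}{R^d}\Big)\lesssim D .
$$
Given the sample points, $\langle\eta,g_s\rangle_n$ has mean $\frac s{nt}\mu_n(\bigcup P_k)$ and variance at most $2n^{-2}\sum_{i,j}G_{ji}^2$. The expectation of this variance is $O(D/n)$, and $\mu(\bigcup P_k)\asymp mt$. Two applications of Chebyshev's inequality give $\langle\eta,g_s\rangle_n\gtrsim D$, except with probability
$$
O\big(1/(nmt)+1/(nD)\big)=O(1/s)=O(L^{-2}).
$$

*Norm.* We can write
$$
g_s=\frac s{nt}\sum_k\int F_{k,\xi}(\xi\cdot y_k)\varphi_k(\xi)\,d\xi,\qquad F_{k,\xi}(r)=\sum_{i:X_i\in P_k}\eta_i\,\psi\big(R(r-\xi\cdot y_k(X_i))\big).
$$
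Each $F=F_{k,\xi}$ is supported in $[-\frac32,\frac32]$ and satisfies $F(r)=\int F''(b)\sigma(r-b)\,db$. By independence of the signs,
$$
\mathbb E_\eta\|F''\|_{L^1}\lesssim\big(\mathbb E_\eta\|F''\|_{L^2}^2\big)^{1/2}\lesssim R^{3/2}\sqrt{n\mu_n(P_k)} .
$$
By (3) and (15),
$$
\mathbb E\gamma_n(g_s)\lesssim\frac s{nt}R^{3/2}\sqrt n\sum_k\mathbb E\mu_n(C_k)\lesssim D/\tau_s .
$$
Markov's inequality, applied to $\|g_s\|_n^2$ and $\gamma_n(g_s)$, finishes the proof. ∎

### 5.6 Proof of Lemma 9

Put $\nu=16d$, $D=D(s)$ and
$$
t=\max\{t_0,\ s/(nL^\nu)\},\qquad\delta=(sL^\nu)^{-1/d}.
$$
Since $d\ge2$ and $s\ge L^{3\nu+2}$, these values satisfy the hypotheses of Lemma 3(1). Take the covering of Lemma 2 at level $t$. Because $V(t)\le L^\nu nD/s$, it has $m\lesssim L^{\nu+1}nD/s$ cells.

Let $I=\{i:v(X_i)>t\}$. For $i\in I$, let $k(i)$ be the first index with $X_i\in Q_{k(i)}$. For $z\in\mathbb B^d$, put
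$$
X_i^\pm=X_i\pm\delta A_{k(i)}z\in2Q_{k(i)},\qquad\Delta_if=f(X_i)-\tfrac12f(X_i^+)-\tfrac12f(X_i^-).
$$

We use an elementary inequality. For $|\eta|\le1$ and real $u,u_+,u_-$,
$$
2\eta u-\tfrac12u^2\le2\eta\,\mathcal T_{12}\Big(u-\frac{u_++u_-}2\Big)+\sum_\pm\big(\eta\,\mathcal T_2u_\pm+8(\mathcal T_2u_\pm)^2\big). \tag{16}
$$
If $|u|\le10$ and $|u_\pm|\le2$, no truncation occurs and (16) is clear. In general, the terms on the right that contain $\eta$ sum to at least $-28$. If $|u|>10$, the left side is below $-30$. If some $|u_\pm|>2$, the right side is at least $4$ and the left side is at most $2$. This proves (16).

Now $Y_i^2-(u-Y_i)^2\le2\epsilon+2\eta_iu-u^2/2$. For $i\notin I$, we bound the last two terms by $2\eta_i^2$. For $i\in I$, we apply (16) with $u=f_\theta(X_i)$ and $u_\pm=f_\theta(X_i^\pm)$, and average over $z$ uniform in $\mathbb B^d$. Let $\pi_i$ be the uniform density on $X_i+\delta A_{k(i)}\mathbb B^d$, and put
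$$
\Xi=\frac1n\sum_{i\in I}\eta_i\pi_i,\qquad\Theta=\frac1n\sum_{i\in I}\pi_i,\qquad Z(M)=\mathbb E_z\sup_{\Gamma(\theta)\le M}\frac1n\sum_{i\in I}\eta_i\mathcal T_{12}(\Delta_if_\theta).
$$
We obtain
$$
\begin{aligned}
\mathcal L_n(0)-\mathcal L_n(f_\theta)\le{}&2\epsilon+2\mu_n(t_0<v\le t)+2Z(\Gamma(\theta))\\
&+2\int\Xi\,\mathcal T_2f_\theta\,dx+16\int\Theta\,(\mathcal T_2f_\theta)^2\,dx .
\end{aligned} \tag{17}
$$
We estimate the terms in turn.

*Shallow points.* The second term vanishes if $t=t_0$. Otherwise, by Lemma 2(2), its expectation is $\lesssim L^{-16}W(s/n)\le L^{-16}D$. So it is at most $L^{-14}D$ with probability $1-O(L^{-2})$.

*Second differences.* For a single neuron, $|\Delta_i\sigma_w|\le\delta\omega_{k(i)}\mathbf 1\{X_i\in S_{k(i)}\}$. On $\mathcal E$, Lemma 3 therefore gives
$$
\frac1n\sum_{i\in I}(\Delta_i\sigma_w)^2\lesssim\delta^3\|\sigma_w\|_n^2 .
$$
For fixed $z$, the vectors $(\Delta_i\sigma_w)_{i\in I}$ lie in at most $(3n+1)^{d+1}$ subspaces of dimension at most $d+1$. The largest projection of $(\eta_i)_{i\in I}$ onto these subspaces has expected Euclidean norm $O(\sqrt L)$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12),
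$$
\mathbb E_\eta Z(M)\lesssim M\delta^{3/2}\sqrt{L/n}\le L^{-23}\tau_sM .
$$
The variable $Z(M)$ is non-negative and non-decreasing in $M$. Apply Markov's inequality with the factor $L^3$ at the $O(L)$ dyadic values of $M$ in $[1/n,2n^3]$. For $M>n^3$, use $Z(M)\le12$. With probability $1-O(L^{-2})$, this gives
$$
Z(M)\lesssim L^{-20}\tau_s(M+1/n)\le L^{-20}(\tau_sM+D)\qquad\text{for all }M\ge0 .
$$

*Local averages.* By independence of the signs,
$$
\mathbb E\int\Xi^2\,dx\lesssim\frac m{n\delta^d}\lesssim L^{2\nu+1}D .
$$
So $\int\Xi^2\,dx\le L^{2\nu+3}D$ with probability $1-O(L^{-2})$. On $\mathcal E$, the bounded overlap gives
$$
\Theta(x)\lesssim\sum_{k:\,x\in2Q_k}\frac{\mu_n(x+\delta A_k\mathbb B^d)}{\delta^d|Q_k|}\lesssim1+\frac L{n\delta^dt}\lesssim L^{2\nu+1}.
$$
Both $\Xi$ and $\Theta$ are supported in $\Omega$. Hence the last two terms of (17) sum to at most
$$
L^{-11}D+CL^{2\nu+14}\|\mathcal T_2f_\theta\|_\mu^2 .
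$$
Since $2\nu+14<40d$, the lemma follows. ∎

### 5.7 Proof of Lemma 10

Let $\rho_i\le\rho_i'$ be the distances from $X_i$ to its nearest neighbor $X_{i'}$ and to its second nearest neighbor. Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$, and put
$$
\chi_i(x)=\chi\Big(\frac{x-X_i}{\rho_i'}\Big)\Big(1-\frac{(x-X_i)\cdot(X_{i'}-X_i)}{\rho_i^2}\Big).
$$
Then $\chi_i(X_j)=\mathbf 1\{i=j\}$, so $g=h+\sum_i\eta_i\chi_i$ interpolates the data. By scaling,
$$
\|\chi_i\|_{H^{(d+3)/2}}^2\lesssim(\rho_i')^{-3}(\rho_i'/\rho_i)^2=\rho_i^{-2}(\rho_i')^{-1}.
$$

A union bound over pairs of other sample points gives
$$
\mathbb P\big(\rho_i\le xn^{-1/d},\ \rho_i'\le yn^{-1/d}\big)\lesssim\min\{x,1\}^d\min\{y,1\}^d .
$$
Summing over dyadic $x$ and $y$ and using $d\ge2$, we obtain
$$
\mathbb E\big[\rho_i^{-2}(\rho_i')^{-1}\mathbf 1\{\rho_i\ge n^{-3}\}\big]\lesssim Ln^{3/d}.
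$$
Also $\min_i\rho_i\ge n^{-3}$ with probability $1-O(1/n)$. By independence of the signs and Markov's inequality,
$$
\Big\|\sum_i\eta_i\chi_i\Big\|_{H^{(d+3)/2}}^2\le L^2n^{1+3/d}=L^2/\tau_n^2
$$
with probability $1-O(1/L)$. Finally, $\gamma(h)\lesssim1/\tau_n$ by Lemma 7 and (11). The claim follows from (F3) and (3). ∎

## References

R. Arora, P. Bartlett, P. Mianjy and N. Srebro. Dropout: explicit forms and capacity control. *ICML*, 2021.

I. Bárány. Random polytopes, convex bodies, and approximation. In *Stochastic Geometry*, Lecture Notes in Mathematics 1892. Springer, 2007.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

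J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino and R. Vidal. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*, 2018.

L. Chizat, P. Marion and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. Preprint, 2025.

G. Clara, S. Langer and J. Schmidt-Hieber. Dropout regularization versus $\ell_2$-penalization in the linear model. *Journal of Machine Learning Research*, 25, 2024.

R. DeVore, R. D. Nowak, R. Parhi and J. W. Siegel. Weighted variation spaces and approximation by shallow ReLU networks. *Applied and Computational Harmonic Analysis*, 74, 2025.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Q. Han and J. A. Wellner. Multivariate convex regression: global risk bounds and adaptation. Preprint, 2016.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, 49, 2021.

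M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, D. Qiao, Y.-X. Wang and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. arXiv:2506.20779, 2025a.

T. Liang, A. Cloninger, R. Parhi and Y.-X. Wang. Generalization below the edge of stability: the role of data geometry. Preprint, 2025b.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85, 1996.

T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

P. Mianjy, R. Arora and R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*, 69, 2023.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

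J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 15, 2014.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. *NeurIPS*, 2013.

Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. *Journal of Machine Learning Research*, 25, 2024a.

Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024b. arXiv:2304.01561.

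J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.
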